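# How Much Main Effect Does a Marginal Pilot Need? Rates for Penalized Estimation of Heterogeneous Covariate Effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** Luo, Zhang and Sun estimate smoothly varying, subject-specific effects with a squared second-difference penalty and a group Lasso whose weights come from a homogeneous pilot fit. For the marginal regression pilot, we study how the error depends on the smallest average effect $b$. We assume independent $\pm1$ covariates, Gaussian errors, and a fixed number of relevant curves of Sobolev smoothness two. For $N$ subjects and $(\log N)^2\le p\le N^{7/5}$ covariates, the optimally tuned worst-case squared error has exact order
$$N^{-4/5}(1+p/z^{14})^{1/10}+(p/z^6)^{1/4}/N,\qquad z=\max(1,\sqrt N b).$$
In this range the minimax rate is attained if and only if $\sqrt Nb\gtrsim p^{1/14}$, although the pilot ranks the covariates correctly once $\sqrt Nb\gg\sqrt{\log p}$. The lower bound allows oracle tuning over a large grid. For $p\le\exp(N^{1/6})$ we give an upper bound that is sharp when $b\le N^{-2/5}$ or when the pilot uses an independent sample. Achieving exact selection together with the minimax rate requires $b\gtrsim N^{-1/10}\sqrt{\log p}$.

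**Keywords:** heterogeneity; varying coefficients; adaptive group Lasso; lower bounds

## 1. Introduction

The effect of a gene may change with age or another clinical variable. Luo, Zhang and Sun [1] order the subjects by such a variable and give each subject its own coefficients. They penalize squared second differences for smoothness and use an adaptive group Lasso for selection. The weights come from a pilot fit that ignores heterogeneity. Such a pilot sees only the average of each effect, which can be small when the effect changes sign. We ask how large this average must be.

Adaptive weights go back to Zou [2], and marginal regression weights to Huang, Ma and Zhang [3]. For sparse varying coefficients, Wei, Huang and Li [4] study the adaptive group Lasso, and Klopp and Pensky [5] obtain minimax rates. Lu et al. [6] prove upper bounds for a group Lasso with a squared roughness penalty when $p$ is below the sample size. These methods use truncated bases, whereas [1] uses $N$ free coefficients per covariate.

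The closest work concerns additive models. Meier, van de Geer and Bühlmann [7, Remark 1] suggest, without proof, that adding a squared roughness penalty to an empirical norm has theoretical drawbacks. Haris, Simon and Shojaie [8, Section 2.2] show that, with equal weights, it selects all covariates or none. Property (4) below is the weighted form of their observation. Neither paper gives a rate for this penalty, while unsquared penalties are known to achieve minimax rates [8–10]. Our proofs also borrow two general ideas: many weak covariates can act as a ridge penalty [11], and residuals can be studied by leaving out one covariate [12].

We add three results. First, we prove a lower bound that is polynomial in $p$, even in regimes where the pilot ranks every relevant covariate first. Second, we prove a matching upper bound. Both cover weights computed from the same data as the final fit. Finally, we determine the extra error caused by exact selection.

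For example, let $p=N$ and $b=N^{-1/2}\log N$. The pilot separates relevant from irrelevant covariates, and the minimax squared error is $N^{-4/5}$. Nevertheless, the best tuning gives order $N^{-7/10}(\log N)^{-7/5}$. A tuning that selects the correct model gives order at least $1/\log N$.

Section 2 states the results, Section 3 gives examples, and Section 4 discusses their scope. The proofs are in Appendixes A–D.

## 2. Materials and Methods

The model is $y^n=\sum_{j=1}^pX_j^n\beta_j^{0,n}+\varepsilon^n$, for $n=1,\dots,N$. For $\lambda_1,\lambda_2>0$, the estimator $\hat\beta$ of [1] is a measurable minimizer of
$$\frac1{2N}\sum_n\Big(y^n-\sum_jX_j^n\beta_j^n\Big)^2+\lambda_1\sum_j\frac{\|\beta_j\|_2}{|\tilde\beta_j|}+\frac{\lambda_2}2\sum_j\|A\beta_j\|_2^2. \tag{1}$$
Here $A$ is the $(N-2)\times N$ second-difference matrix and $\tilde\beta_j=N^{-1}\sum_nX_j^ny^n$. We call this the *same-sample pilot*; it gives the method New-Mar of [1]. The *independent pilot* computes $\tilde\beta_j$ from an independent copy of the sample.

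Write $\langle x,x'\rangle=N^{-1}\sum_nx_nx_n'$ and $\|x\|^2=\langle x,x\rangle$. Put $K=N^4A^\top A$ and $\|f''\|^2=\langle f,Kf\rangle$, so that $0\preceq K\preceq16N^4I$. The loss is
$$\mathrm{Err}(\hat\beta)=\sum_j\|\hat\beta_j-\beta_j^0\|^2,$$
the square of the loss used in [1].

### 2.1. Optimality Conditions

Let $D_j=\mathrm{diag}(X_j)$ and
$$g_j=\sqrt N\tilde\beta_j,\qquad \vartheta=N\lambda_1,\qquad\theta_j=\vartheta/|g_j|,\qquad\mu=\lambda_2/N^3.$$
With $P_\theta(f)=\theta\|f\|+\frac\mu2\|f''\|^2$, criterion (1) equals $\frac12\|y-\sum_jD_j\beta_j\|^2+\sum_jP_{\theta_j}(\beta_j)$. Write $f_j=\hat\beta_j$, $r=y-\sum_jD_jf_j$ and $\sigma=\|r\|$. Then
$$D_jr=\theta_j\xi_j+\mu Kf_j,\qquad\|\xi_j\|\le1,\qquad \xi_j=f_j/\|f_j\|\ \text{ if }f_j\ne0. \tag{2}$$
Consequently,
$$\langle r,D_jf_j\rangle=\theta_j\|f_j\|+\mu\|f_j''\|^2. \tag{3}$$
For $\pm1$ covariates, $\|D_jr\|=\sigma$, and therefore
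$$f_j=0\Rightarrow\theta_j\ge\sigma,\qquad f_j\ne0\Rightarrow\theta_j\le\sigma. \tag{4}$$

*Rationale.* By (4), the selected set is obtained by thresholding the pilot. A high threshold shrinks the relevant curves. A low threshold admits many irrelevant curves, which contribute their own error and also absorb signal. The rate below balances these costs.

### 2.2. Statistical Properties

We assume the following conditions.

**(C0)** The errors are i.i.d. $N(0,1)$.

**(C1)** The $X_j^n$ are independent uniform signs, independent of the errors.

**(C2)** $\beta^0\in\mathcal B(b)$, where $0\le b\le1/2$. This means that at most $q$ curves are nonzero, and each nonzero curve satisfies $\|\beta_j^0\|_\infty\le1$, $\|(\beta_j^0)''\|\le1$ and $|N^{-1}\sum_n\beta_j^{0,n}|\ge b$.

**(C3)** $q\ge1$ is fixed and $(\log N)^2\le p\le\exp(N^{1/6})$.

Condition (C1) removes collinearity as a possible explanation for the lower bound. Both $p$ and $b$ may depend on $N$. Define
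$$z=\max(1,\sqrt Nb),\qquad u=\log\Big(1+\frac{(pz^2)^{1/4}}N\Big),$$
$$\rho=N^{-4/5}+\rho_1+\rho_2,\qquad\rho_1=\Big(\frac u{Nz^4}\Big)^{2/5},\qquad\rho_2=\frac u{z^2}.$$
Since $\log(1+x)\le x$,
$$\rho_1\le N^{-4/5}(p/z^{14})^{1/10},\qquad\rho_2\le(p/z^6)^{1/4}/N. \tag{5}$$
Both bounds are equalities up to constants when $pz^2\le N^4$.

**Theorem 1.** *Assume (C0)–(C3). For the same-sample pilot, assume also that $p\le N^{7/5}$ or $b\le N^{-2/5}$. For every $\epsilon>0$ there is $c>0$ such that the following holds for large $N$. For any deterministic set $\mathcal G$ of at most $\exp(N^{1/6})$ tuning pairs, some $\beta^0\in\mathcal B(b)$ satisfies*
$$P\Big\{\min_{(\lambda_1,\lambda_2)\in\mathcal G}\mathrm{Err}(\hat\beta)\ge c\min(1,\rho)\Big\}\ge1-\epsilon.$$

The proof is in Appendix B. The bound covers cross-validation over $\mathcal G$, and even an oracle who knows $\beta^0$.

**Theorem 2.** *Assume (C0)–(C3), with either pilot. There are tuning parameters, depending only on $(N,p,q,b)$, for which $\mathrm{Err}(\hat\beta)=O_p(\min(1,\rho))$ uniformly over $\mathcal B(b)$.*

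The proof is in Appendix C. When $\rho<1$, it uses $\lambda_1\asymp z\sqrt\rho/N$ and $\lambda_2=N^3\rho$.

Under (C0)–(C3), the minimax rate over all estimators is $N^{-4/5}$ for every $b$ (Appendix D). If $z^{14}\ge p$, then (5) gives $\rho_2\le p^{1/7}/N$. We obtain the following.

**Corollary 1.** *Assume (C0)–(C3) and $p\le N^{7/5}$. With either pilot, (1) can be tuned to attain the minimax rate over $\mathcal B(b)$ if and only if $\sqrt Nb\gtrsim p^{1/14}$. Tuning here is deterministic or chosen from a grid as in Theorem 1.*

**Theorem 3.** *Assume (C0)–(C3), with either pilot.*

*(i) For every $\epsilon>0$ there is $c>0$ such that, for large $N$ and some $\beta^0\in\mathcal B(b)$, the following has probability at least $1-\epsilon$. Every tuning pair that produces no false positive has $\mathrm{Err}(\hat\beta)\ge c\min(1,z^{-2}\log p)$.*

*(ii) If $\log p=o(z^2)$, some deterministic tuning gives exact selection with probability tending to one and $\mathrm{Err}(\hat\beta)=O_p(N^{-4/5}+z^{-2}\log p)$, uniformly over $\mathcal B(b)$.*

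The proof is in Appendix D.

**Remark 1.** The theorems of [1] assume $\lambda_2/\tau\to0$, where $\tau$ is the smallest eigenvalue of $N^{-1}Z^\top Z+\lambda_2(I_p\otimes A^\top A)$ and $Z=(D_1,\dots,D_p)$. For $p\ge2$, testing on a vector in $\ker Z$ gives $\tau\le16\lambda_2$. That assumption therefore cannot hold, so those theorems do not conflict with ours.

## 3. Examples

Table 1 specializes the results to $p=N$. The last column shows that exact selection remains costly well beyond the threshold of Corollary 1.

**Table 1.** Orders of the worst-case squared error when $p=N$.

| Average effect $b$ | Best tuning | Best tuning without false positives |
|---|---|---|
| $0$ | $N^{-7/10}$ | $1$ |
| $N^{-1/2}\log N$ | $N^{-7/10}(\log N)^{-7/5}$ | $1/\log N$ |
| $N^{-3/7}$ | $N^{-4/5}$ | $N^{-1/7}\log N$ |
| $N^{-1/10}\sqrt{\log N}$ | $N^{-4/5}$ | $N^{-4/5}$ |

## 4. Discussion

When average effects are bounded away from zero, Theorem 3 shows that (1) can select correctly at the minimax rate. This agrees with the simulations in [1], whose curves have large positive averages. When effects nearly cancel across subjects, the method can lose a polynomial factor. That loss is avoidable by other estimators.

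We do not treat correlated designs, growing $q$, the Lasso pilot, or the optional refit in [1]. We also do not prove the same-sample lower bound when both $p>N^{7/5}$ and $b>N^{-2/5}$.

## Appendix A. Auxiliary Results

Constants $c,C>0$ may change between lines and depend on $q$ and $\epsilon$. Throughout, $N$ is large, and products of vectors are coordinatewise. Let $\mathcal E_1$ and $\mathcal E_0$ be the relevant and irrelevant indices. Standard concentration inequalities are taken from [13,14].

For an index set $U$, define
$$\Phi_U(x)=\min_{(h_j)}\Big\{\tfrac12\Big\|x-\sum_{j\in U}D_jh_j\Big\|^2+\sum_{j\in U}P_{\theta_j}(h_j)\Big\}.$$
This is a convex Moreau envelope. Its gradient is the optimal residual, which is monotone, 1-Lipschitz, and zero at $x=0$.

For $k>0$, put
$$S_k=(I+K/k^4)^{-1},\qquad\|f\|_k^2=\|f\|^2+k^{-4}\|f''\|^2,\qquad\|x\|_{-k}^2=\langle x,S_kx\rangle.$$
These two norms are dual. Let $\|f'\|^2=N\sum_n(f_{n+1}-f_n)^2$ and $t_n=(n-\frac12)/N$. For dyadic $k$, let $\Pi_k$ average over the points $t_n$ in each dyadic cell of length $1/k$.

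Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-\frac23,\frac23)$. For integers $1\le k\le N/4$, set
$$\chi_h=(\chi(kt_n-h))_n,\qquad[x]_k^2=k\sum_{h=0}^k\langle x,\chi_h\rangle^2.$$

**Lemma A1.** *Let $k\ge1$.*

*(a) $\|f'\|\le Ck\|f\|_k$ and $\|f\|_\infty^2\le Ck\|f\|_k^2$.*

*(b) The diagonal of $S_k$ has maximum and total variation at most $Ck/N$.*

*(c) $\|x\|_{-k}\le C\sum_{k'\ge k}(k/k')\|\Pi_{k'}x\|$, where $k'$ is dyadic.*

*(d) For integers $k\le N/4$ and $\gamma>0$,*
$$[x]_k\le C\|x\|_{-k},\quad[Kf]_k\le C\min(k^4\|f\|,k^2\|f''\|),\quad\langle x,(\mu K+\gamma I)^{-1}x\rangle\ge\frac{c[x]_k^2}{\gamma+\mu k^4}.$$

*Proof.* (a) On a window of $m\ge2$ points, split $f$ into the affine vector through its first two values and a remainder. Cauchy–Schwarz for the remainder gives
$$\sum(\nabla f)^2\le Cm^{-2}\sum f^2+Cm^2\sum(\nabla^2f)^2.$$
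Sum over windows with $m\asymp N/k$; the case $k\ge N$ is immediate. Then use $f_n^2\le\|f\|^2+2\|f\|\|f'\|$.

(b) We have $N(S_k)_{nn}=\sup_ff_n^2/\|f\|_k^2\le Ck$. Let $\tilde S_k$ be the circulant matrix obtained by adding the two periodic second differences to $A$. Then $S_k-\tilde S_k$ is positive semidefinite of rank at most two. It is thus a sum of two matrices $\varphi\varphi^\top/N\preceq S_k$, each with $\|\varphi\|_k\le1$. The total variation of $\varphi^2$ is at most $2\|\varphi\|\|\varphi'\|\le Ck$.

(c) Telescope $f$ along the projections $\Pi_{k'}$, use $\|f-\Pi_{k'}f\|\le C\|f'\|/k'$ and (a), and take duals.

(d) If $F''$ and $F'''$ vanish at $0$ and $1$, Taylor's formula gives
$$\|K(F(t_n))_n\|_\infty\le C\|F^{(4)}\|_\infty, \tag{A1}$$
including in the boundary rows. This applies to each $\chi_h$. By bounded overlap, $v=k\sum_h\langle x,\chi_h\rangle\chi_h$ satisfies
$$\|v\|+k^{-2}\|v''\|+k^{-4}\|Kv\|\le C[x]_k,\qquad\langle x,v\rangle=[x]_k^2.$$
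All three claims follow from Cauchy–Schwarz. □

Call $x$ *$\eta$-spread* if at least $\eta N$ coordinates satisfy $|x_n|\ge\eta\|x\|$.

**Lemma A2.** *With probability tending to one, the following hold simultaneously for all $x$, all nonempty $U\subset\mathcal E_0$ and all $i\in\mathcal E_0$.*

*(a) For $k\ge1$, $\sum_{i\in U}\|D_ix\|_{-k}^2\le C\{1+\frac kN(\sqrt{p|U|}+\log N)\}\|x\|^2$.*

*(b) For $k\ge C\log(pN)$, $\|D_i\varepsilon\|_{-k}^2\le Ck/N$. If also $k\le N/4$ is an integer, $[D_i\varepsilon]_k^2\ge ck/N$.*

*(c) For integers $CN/p\le k\le N/4$ and $|U|\ge7p/8$,*
$$\sum_{i\in U}[D_ix]_k^2\ge c\,(pk/N)\|x\|^2.$$
*If $x$ is $\eta$-spread and also $k\le c_\eta N$, this holds with constant $c_\eta$ whenever $|U|\ge p/32$.*

*(d) $\sum_{\mathcal E_0}\exp(g_i^2/C)\le Cp$. The set $U_0=\{i\in\mathcal E_0:|g_i|\ge c\}$ has at least $15p/16$ elements. For $0\le s\le c\sqrt{\log p}$, at least $cpe^{-Cs^2}$ irrelevant indices have $|g_i|\ge s$.*

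*Proof.* (a) Apply the norm bound for sub-Gaussian matrices, with a union bound over row intervals $J$ and column sets $U$. Every such submatrix has squared norm at most $C(|J|+V)$, where
$$V=|U|\log(ep/|U|)+\log N\le2\sqrt{p|U|}+\log N.$$
Hence $\sum_U\|\Pi_{k'}D_ix\|^2\le C(1+k'V/N)\|x\|^2$. Now use Lemma A1(c) and Minkowski's inequality.

(b) Each $D_i\varepsilon$ is standard Gaussian. Apply chi-square bounds to $\Pi_{k'}D_i\varepsilon$, and to the projections on the even-indexed bumps, whose supports are disjoint.

(c) Fix $k,h$. As $x$ and $s$ vary, the sets $\{X:|\langle Xx,\chi_h\rangle|\ge s\}$ have VC dimension $O(N/k)$. Their frequencies over $\mathcal E_0$ are therefore within $1/100$ of their probabilities, except with probability $Ce^{-cp}$. Take a union bound over $k,h$.

By Paley–Zygmund, $\langle D_ix,\chi_h\rangle^2\ge\|x\chi_h\|^2/(10N)$ has probability at least $0.27$. At least $p/8$ members of $U$ thus satisfy it. Sum over $h$ to get the first claim.

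If $x$ is $\eta$-spread, at least $\eta k/4$ bumps equal one on at least $n_0=\eta N/(4k)$ large coordinates. For these bumps, the Erdős–Littlewood–Offord inequality [15] gives
$$P\{N|\langle D_ix,\chi_h\rangle|\le\delta\eta\sqrt{n_0}\|x\|\}\le C(\delta+n_0^{-1/2}).$$
This is at most $1/100$ for small $\delta$ and $k/N$. For each such bump, all but $p/50$ indices then have $\langle D_ix,\chi_h\rangle^2\ge c_\eta\|x\|^2/(Nk)$. Sum over these bumps.

(d) Condition on the pilot response $\tilde y$. With probability tending to one, $\|\tilde y\|\asymp1$ and $\|\tilde y\|_\infty\le C\sqrt{\log N}$. The $g_i$ are then i.i.d. Rademacher sums. The first two claims follow from Hoeffding's inequality, Berry–Esseen, and the law of large numbers.

For $1\le s\le\sqrt{\log p}$, split the sum into order $s^2$ groups of comparable variance. By Berry–Esseen, each exceeds its standard deviation with probability at least $1/8$. Thus $P(g_i\ge s)\ge e^{-Cs^2}$. Apply Chernoff's bound at the integers $s\le c\sqrt{\log p}+1$. □

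**Lemma A3.** *(a) If $\|x\|_{-k}\le\theta/2$ and $\theta\|f\|+\mu\|f''\|^2\le\langle x,f\rangle$, then*
$$\|f\|\le k^{-2}\|f''\|\le\|x\|_{-k}/(\mu k^4).$$
*(b) If $x\in\partial P_\theta(f)$, $\bar x\in\partial P_\theta(\bar f)$ and $\|x\|_{-k},\|\bar x\|_{-k}\le\theta/2$, then*
$$\mu k^4\|f-\bar f\|_k^2\le9\langle x-\bar x,f-\bar f\rangle.$$

*Proof.* For (a), use $\langle x,f\rangle\le\|x\|_{-k}(\|f\|+k^{-2}\|f''\|)$.

For (b), write $f=s\xi$ and $\bar f=\bar s\bar\xi$, with subgradients as in (2). Assume $s\ge\bar s$ and $s>0$, and put $\Delta=f-\bar f$. Direct calculation gives
$$\langle x-\bar x,\Delta\rangle\ge\mu\|\Delta''\|^2+\theta\bar s\|\xi-\bar\xi\|^2.$$
Since $\theta\xi=x-\mu Kf$, part (a) yields
$$s-\bar s\le\langle\xi,\Delta\rangle\le\tfrac12\|\Delta\|+k^{-2}\|\Delta''\|.$$
Also $\|\Delta\|\le s-\bar s+\bar s\|\xi-\bar\xi\|$. Hence $\|\Delta\|\le2k^{-2}\|\Delta''\|+2\bar s\|\xi-\bar\xi\|$. Square this and use $\mu k^4\bar s\le\theta/2$. □

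## Appendix B. Proof of Theorem 1

Put $a^2=c_*\min(1,\rho)$. The constant $c_*\le1/4$ is chosen last; constants in Steps 1–5 do not depend on it.

First suppose $a^2<N^{-4/5}$. The usual Varshamov–Gilbert construction [16] adds mean-zero bumps of height $\delta N^{-2/5}$ to the constant $b$. It gives $\exp(cN^{1/5})$ admissible curves, with squared separations at least $c\delta^2N^{-4/5}$ and Kullback–Leibler divergences at most $C\delta^2N^{1/5}$. Rounding each fit to the nearest curve gives a list of at most $\exp(N^{1/6})$ curves. By Fano's inequality for lists, the list contains the truth with average probability at most $C\delta^2+o(1)$. Small $\delta$ proves the theorem in this case.

We may now assume
$$N^{-4/5}\le a^2\le3c_*\max(\rho_1,\rho_2). \tag{B1}$$
For the same-sample pilot this implies $b\le N^{-2/5}\le a$. Otherwise $p\le N^{7/5}$ and $z>N^{1/10}$, and (5) contradicts (B1).

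**Step 1: the signal.** Let $\phi_n=\sin^5(2\pi lt_n)$, where $l=\lfloor ca^{-1/2}\rfloor$. This vector has mean zero, $\|\phi\|\asymp1$ and $\|\phi''\|\asymp l^2$. By (A1), $\|K\phi\|\le Cl^4$. Take $\beta_1^0=b+a\phi$ and all other curves zero. Then $\beta^0\in\mathcal B(b)$.

We work on the event of Lemma A2, with $\|\varepsilon\|=1+o(1)$, $\|\varepsilon^2\|\le C$ and $|g_1|\le Cz$. Since $g_1\sim N(\sqrt Nb,1)$, this has probability at least $1-\epsilon/2$.

Suppose that a fit from $\mathcal G$ has error at most $c_1^2a^2$, where $c_1$ is small. We derive a contradiction. The vector $\psi=\phi+\beta_1^0/\|\beta_1^0\|$ is bounded and satisfies
$$\langle f_1,\psi\rangle\ge\|f_1\|/2,\qquad\langle f_1,K\psi\rangle\ge a\|\phi''\|^2-c_1a\|K\phi\|\ge c/a.$$
Thus (2) gives
$$\vartheta/z+\mu/a\le C\langle r,D_1\psi\rangle\le C\sigma. \tag{B2}$$

**Step 2: stability of the residual.** Let $\Phi=\Phi_{\mathcal E_0}$ and $v=y-D_1f_1$. Then $\|v-\varepsilon\|\le a$ and $r=\nabla\Phi(v)$. For nonzero irrelevant curves put $\gamma_i=\theta_i/\|f_i\|$, and define
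$$H=\sum_{i\in\mathcal E_0,\,f_i\ne0}D_i(\mu K+\gamma_iI)^{-1}D_i,\qquad W=(I+H)^{-1},\qquad L=\|W\|_{\rm op}\le1.$$
By (2), $r=Wv$, so $\sigma\le2L$.

In the problem defining $\Phi(v+x)$, replace each nonzero $f_i$ by $f_i+(\mu K+\gamma_iI)^{-1}D_iWx$. Using $\theta_i\|h\|\le\frac12\theta_i\|f_i\|+\frac12\gamma_i\|h\|^2$, we get
$$0\le\Psi(x):=\Phi(v+x)-\Phi(v)-\langle r,x\rangle\le\tfrac12\langle x,Wx\rangle.$$
For $\|x'\|=\|x\|$, convexity gives $\langle\nabla\Psi(x),x'\rangle\le\Psi(x+x')\le2L\|x\|^2$. Therefore
$$\|\nabla\Phi(v+x)-r\|\le2L\|x\|.$$

Take $\bar r=\nabla\Phi(\varepsilon)$ for the independent pilot and $\bar r=\nabla\Phi(y)$ for the same-sample pilot. In both cases $\|r-\bar r\|\le CLa$.

In the first case $\bar r$ is independent of $X_1$. Hoeffding's inequality gives $\langle\bar r,D_1\psi\rangle\le Ca\|\bar r\|$, except with probability $e^{-4Na^2}$.

In the second case $\bar r$ is a function of $(y,X_2,\dots,X_p)$, so the same bound holds under $\beta^0=0$. The likelihood ratio has second moment $e^{N\|\beta_1^0\|^2}\le e^{2Na^2}$. By Cauchy–Schwarz, the failure probability under our signal is at most $e^{-Na^2}$.

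Since $Na^2\ge N^{1/5}$, a union bound covers $\mathcal G$. Now (B2) yields
$$\vartheta\le CazL,\qquad\mu\le Ca^2L. \tag{B3}$$

**Step 3: bounds for the irrelevant curves.** Put
$$T=\vartheta/\sigma,\qquad d=N\max(T^2,1/p),\qquad R^2=\sum_{\mathcal E_0}\|f_i''\|^2.$$
Summing (3) gives
$$\sum_{\mathcal E_0}\theta_i\|f_i\|+\mu R^2\le\langle r,v\rangle\le2\sigma. \tag{B4}$$
For $i\in U_0$ we have $\theta_i\le CT\sigma$. By (2) and Lemma A1(d),
$$[D_ir]_k\le CT\sigma+C\mu\min(k^4\|f_i\|,k^2\|f_i''\|). \tag{B5}$$
For integers $C_2d\le k\le N/4$, with $C_2$ large, Lemma A2(c) and then (B4) imply
$$\sigma\sqrt{pk/N}\le C\mu\min(k^4a,k^2R),\qquad\sigma\le C\mu Nk^3/p. \tag{B6}$$

We claim that $d>\ell:=\log^3(pN)$. Otherwise (B2) and (B6), with $k=\lceil C_2\ell\rceil$, give
$$N/\ell\le p\le CaN\ell^3.$$
This forces $p\le N^2$ and $a\ge c(\log N)^{-12}$. But (5) then gives $a^2\le3N^{-1/2}$, a contradiction.

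Set $k_i=\delta N\max(T^2/g_i^2,1/p)$. Since $\max_{\mathcal E_0} g_i^2\le C\log p$ and $d>\ell$, Lemma A2(b) applies at $k_i$. Also, (B4) and $\sum_{\mathcal E_0}\|f_i\|\le a\sqrt p$ give $\sum_{\mathcal E_0}\sqrt{k_i/N}\|f_i\|\le3\sqrt\delta$. For a small constant $\delta$ and every $U\subset\mathcal E_0$, it follows that
$$\sum_U\langle\varepsilon,D_if_i\rangle\le\frac14+CR\Big(N^{-1}\sum_Uk_i^{-3}\Big)^{1/2}. \tag{B7}$$

**Step 4: proof that $L\le C\sigma$.** This is immediate if $\sigma\ge1/10$. Otherwise
$$\sum_{\mathcal E_0}\langle\varepsilon,D_if_i\rangle=\langle\varepsilon,v-r\rangle\ge3/4.$$
We distinguish two cases, using a small constant $T_0$.

*Case $T\le T_0$.* Since $\sum_{\mathcal E_0} g_i^6\le Cp$, we have $\sum k_i^{-3}\le Cp/d^3$. Thus (B7) and (B4) give
$$R^2\ge cNd^3/p,\qquad\sigma\ge c\mu Nd^3/p.$$
Using (B6) at $k=\lceil C_2d\rceil$, we obtain $\sigma\le C\mu R^2\le C\langle r,v\rangle$. Hence $\langle r,\varepsilon\rangle\ge c\sigma$ when $c_*$ is small.

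For $J=\{n:|r_n|\ge\eta\sigma\}$, Hölder's inequality gives $\langle r,\varepsilon\rangle\le2\eta\sigma+C\sigma(|J|/N)^{1/4}$. So $r$ is $\eta$-spread for a constant $\eta$ that does not depend on $T_0$.

Take $k=\lceil C_3d\rceil$ with $C_3$ large, and take $T_0$ small enough that $k\le c_\eta N$. By (B5), every $i\in U_0$ with $\mu k^4\|f_i\|\le\theta_i$ has $[D_ir]_k\le CT\sigma$. The second part of Lemma A2(c) shows that there are fewer than $p/32$ such indices.

At least $7p/8$ indices therefore have $f_i\ne0$ and $\gamma_i<\mu k^4$. Lemmas A1(d) and A2(c) give $H\succeq cp(N\mu k^3)^{-1}I$. Thus $L\le C\mu Nd^3/p\le C\sigma$.

*Case $T>T_0$.* Split the nonzero irrelevant curves into $U_1$, where $\gamma_i>16\mu N^4$, and the remaining set $U_2$. By (2), $\sigma\le\theta_i+16\mu N^4\|f_i\|$. So, for any value of $\sigma$,
$$\{i\in\mathcal E_0:|g_i|\ge2T\}\subset U_2,\qquad\frac1L\ge\sum_{U_1}\frac1{2\gamma_i}+\frac{|U_2|}{32\mu N^4}. \tag{B8}$$
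If $\sum_{U_1}\langle\varepsilon,D_if_i\rangle\ge1/4$, then $\|f_i\|\le\sigma/\gamma_i$ and (B8) give $L\le C\sigma$. Otherwise (B7) and (B4) give
$$\mu N^4/\sigma\le C\sum_{U_2}(g_i/T)^6.$$

We show that the last sum is at most $C|U_2|$. For a large constant $C_4$, terms with $|g_i|\le C_4T$ contribute at most $C_4^6|U_2|$. Other terms exist only if $C_4T\le C\sqrt{\log p}$. In that case Lemma A2(d) applies at $2T$ and bounds their sum by
$$CT_0^{-6}pe^{-C_4^2T^2/C}\le C\#\{i\in\mathcal E_0:|g_i|\ge2T\}\le C|U_2|.$$
Again (B8) gives $L\le C\sigma$.

**Step 5: the contradiction.** By (B3) and Step 4,
$$T\le Caz,\qquad\mu\le Ca^2\sigma. \tag{B9}$$

Suppose $T\le T_0$. Let $k=\lceil C_5N\max(T^2,a^2)\rceil$, with $C_5\ge C_2$ large and independent of $T_0$. Taking $T_0$ and $c_*$ small ensures $k\le N/4$. If $pk\ge C_2N$, then (B6) applies. If $pk<C_2N$, use $\|r-\varepsilon\|\le a\sqrt p$ and Lemma A2(a,b) to obtain
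$$\Big(\sum_{U_0}[D_ir]_k^2\Big)^{1/2}\ge c\sqrt{pk/N}-Ca\sqrt p.$$
Together with (B5) and $\sigma\le2$, this proves (B6) in that case too.

Substituting (B9) and $k\le CNa^2z^2$ into (B6) gives
$$p\le CN^8a^{20}z^{14},\qquad p\le CN^4a^8z^6.$$
By (5), $\max(\rho_1,\rho_2)\le Ca^2$. This contradicts (B1) for small $c_*$.

Suppose instead $T>T_0$. Since $z^2\rho_1=(uz/N)^{2/5}\le1$, (B1) and (B9) force $u\ge1$ and $T^2\le Ca^2z^2\le Cc_*u$ when $c_*$ is small. As $u\le\log p$, Lemma A2(d), (B8) and (B3) give
$$cpe^{-Cc_*u}\le|U_2|\le32\mu N^4/L\le Cc_*uN^4/z^2.$$
Thus $(e^u-1)^4=pz^2/N^4\le Cc_*ue^{Cc_*u}$. This is false for $u\ge1$ and small $c_*$. □

## Appendix C. Proof of Theorem 2

If $\rho\ge1$, take $\vartheta=N$. By (4), the fit vanishes with probability tending to one, and its error is at most $q$.

Otherwise put $M=q+2$ and
$$w=z^2\rho,\qquad\vartheta=8M^2\sqrt w,\qquad\mu=\rho,\qquad d=Nw,\qquad k_0=\rho^{-1/4},\qquad\kappa=\frac{pe^{-4w}}{N\mu d^3}.$$
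Since $w\ge u$ and $p=N^4(e^u-1)^4/z^2$, we have $\kappa\le(u/w)^4$. Using also $\rho\ge\rho_1$,
$$\kappa\le\min(1,\rho^2d^4),\qquad\kappa/d\le\sqrt\rho,\qquad d/k_0\ge\sqrt{Nu}\gg\log^2p. \tag{C1}$$

Condition on the errors and relevant covariates, including those of the pilot sample. With probability tending to one:

- $\|\varepsilon\|\ge1/2$ and $\|\varepsilon\|,\|y\|,\|\tilde y\|\le M$;
- $\|\varepsilon^3\|\le C$ and $\|\varepsilon\|_\infty\asymp\sqrt{\log N}$;
- $\|\Pi_{k'}\varepsilon^2\|_\infty\le C$ for a dyadic $k'\asymp N^{3/4}$.

Splitting $f=\Pi_{k'}f+(f-\Pi_{k'}f)$ and using Lemma A1(a) gives
$$\|\mathrm{diag}(1+|\varepsilon|)S_s^{1/2}\|_{\rm op}^2\le\begin{cases}C,&s\le N^{2/3},\\ C\log N,&s>N^{2/3}.\end{cases} \tag{C2}$$

The irrelevant pairs $(X_i,g_i)$ are conditionally i.i.d. Write $X,D,g,\theta$ for a generic copy, and $m=|\mathcal E_0|$. Fix $x$ with $\|x\|\le M$. Both $g$ and $\|Dx\|_{-k}$ have sub-Gaussian tails. The latter is the norm of a Hilbert-space Rademacher sum with second moment at most $Ck/N$. Hence, for $k\ge1$,
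$$P(\|Dx\|_{-k}>\theta/4)\le Ce^{-c\sqrt{d/k}},\qquad P(\theta\le M)\le2e^{-32w}. \tag{C3}$$

**Step 1: a comparison residual.** Put $G_k=S_k/(\mu k^4)$, $G_\infty=0$ and
$$\hat k(x)=\sup\{k\ge1:\|S_kDx\|\le\theta\},$$
with value $1$ if the set is empty. By (C3) and Cauchy–Schwarz,
$$E(d/\hat k)^j\le C_je^{-16w}\qquad(j\ge1). \tag{C4}$$

Consider the map $\Lambda\mapsto mE\,\mathrm{diag}\,G_{\hat k(\varepsilon/(1+\Lambda))}$ on nonnegative vectors. By Lemma A1(b) and (C4), its values have maximum and total variation at most $C\kappa\le C_6$.

The map is continuous on $[0,C_6]^N$. Indeed, $x=\varepsilon/(1+\Lambda)$ has $\|x\|_\infty\gg\|x\|$, so $Dx$ is not affine and $\|S_kDx\|$ is strictly increasing in $k$. Brouwer's theorem gives a fixed point $\Lambda$. Define
$$r^\circ=\frac\varepsilon{1+\Lambda},\qquad f_i^\circ=G_{\hat k_i(r^\circ)}D_ir^\circ,\qquad\zeta=r^\circ+\sum_{\mathcal E_0}D_if_i^\circ-\varepsilon.$$

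The multiplier $1/(1+\Lambda)$ has bounded variation. Abel summation and Doob's inequality, applied unconditionally, give for $j\in\mathcal E_1$
$$\|D_jr^\circ\|_{-k_0}\le C\max_n\|D_j\varepsilon1_{[1,n]}\|_{-k_0}=O_p(\sqrt{k_0/N})=O_p(\sqrt\rho). \tag{C5}$$
Also,
$$\|f_i^\circ\|\le1\{\theta_i\le M\}\,\|D_ir^\circ\|_{-d}\big/\{\mu\min(\hat k_i,d)^4\}.$$
Conditional independence and (C3) therefore give
$$E\|\zeta-E\zeta\|^2\le mE\|f_i^\circ\|^2\le C\kappa/(\mu d^4)\le C\rho. \tag{C6}$$

**Step 2: proof that $\|E\zeta\|\le C\sqrt\rho$.** Fix $\psi$ with $\|\psi\|=1$. Let "off" denote removal of the diagonal, and set
$$B(s)=\langle D\psi,G_s^{\rm off}Dr^\circ\rangle,\qquad Q(s)=N\|S_sDr^\circ\|^2-c_0\|r^\circ\|^2s,$$
where $c_0=\int_{\mathbb R}\{1+(2\pi t)^4\}^{-2}dt$. The fixed-point equation gives $\langle\psi,E\zeta\rangle=mEB(\hat k)$.

The matrix $S_s^2-\tilde S_s^2$ has rank at most four and bounded norm. Moreover, comparison with an integral gives
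$$\mathrm{tr}\,\tilde S_s^2=\sum_{-N/2<l\le N/2}\{1+(2N\sin(\pi l/N)/s)^4\}^{-2}=c_0s+O(1+s^3/N^2).$$
Hence $|EQ(s)|\le C(\log N+s^3/N^2)$.

Let $\nu(s)$ be the right side of (C2). The variables $sB'$, $s^2B''$, $Q-EQ$ and $s(Q-EQ)'$ are Rademacher chaoses of order two. Their $L^4$ norms are at most a constant times the Frobenius norms of their coefficient matrices. By (C2) and Lemma A1(b), the bounds are
$$\frac{C\sqrt{\nu(s)(s\vee1)}}{N\mu s^4}\ \text{ for the first two},\qquad C\nu(s)\sqrt{s\vee1}\ \text{ for the last two}.$$

Put $\varpi(s)=\max(s/d,d/s)$. Let $\bar\nu=1$ if $d\le\sqrt N$, and $\bar\nu=\log N$ otherwise. Then $\nu(s)\le C\bar\nu\varpi(s)^{1/4}$ and $s\vee1\le s\varpi(s)$. Apply $\sup_{[s,2s]}|F|\le\int_s^{2s}(|F|/s+|F'|)$ and sum over dyadic intervals. This gives a random $\Xi\ge1$, with $\|\Xi\|_{L^4}\le C\bar\nu$, such that for all $s>0$
$$|B'(s)|\le\frac{\Xi\varpi(s)}{N\mu s^{9/2}},\qquad|Q(s)|\le\Xi\varpi(s)\sqrt s+Cs^3/N^2. \tag{C7}$$

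If $d\ge N$, integrate the first bound from $\hat k$ to infinity. By (C4), $mE|B(\hat k)|\le C\kappa d^{-1/2}\log N\le C\sqrt\rho$, as required.

Now let $d<N$, so that $m/(N\mu d^3)\le C\kappa$. Define
$$\bar k=\frac{N\theta^2}{c_0\|r^\circ\|^2}=\frac{\bar d}{g^2},\qquad s_0=\min(\hat k,\bar k).$$
Here $\bar d\asymp d$, and $d/s_0$ has bounded moments of every order. We have
$$\min(s_0,|\hat k-\bar k|)\le1+C\sup_{[s_0,2s_0]}|Q|.$$
To see this, evaluate $Q$ at $\hat k$ if $\hat k<\bar k$, and at $\min(\hat k,2\bar k)$ if $\hat k>\max(1,\bar k)$. In the remaining cases $|\hat k-\bar k|\le1$. Therefore (C7) gives
$$|B(\hat k)-B(\bar k)|\le\frac{C\Xi^2(1+d/s_0)^6}{N\mu d^3}\Big(\frac1d+\frac{d^{3/2}}{N^2}\Big).$$
By (C1) and $\rho\ge N^{-4/5}$,
$$mE|B(\hat k)-B(\bar k)|\le C\bar\nu^2\kappa(d^{-1}+N^{-1/2})\le C\sqrt\rho.$$

For the independent pilot, $EB(\bar k)=0$. For the same-sample pilot, write
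$$V(s)=G_{\bar d/s^2}=s^8(\mu\bar d^4I+\mu s^8K)^{-1}.$$
Differentiating each eigenvalue shows that
$$|V^{(j)}(s)|\preceq C(1+|s|)^8S_d^{1/2}/(\mu d^4),\qquad j\le4. \tag{C8}$$
Since $g=N^{-1/2}\sum_ny_nX_n$, averaging over two distinct signs gives
$$E[X_nX_{n'}V_{nn'}(g)]=\frac{y_ny_{n'}}N\Big\{EV''_{nn'}(g)+O\Big(\sqrt{\tfrac{\log N}N}\,E\sup_{|s-g|\le1}|V'''_{nn'}(s)|\Big)\Big\}.$$

The main term contributes $N^{-1}\langle y\psi,(EV''(g))^{\rm off}(yr^\circ)\rangle$ to $EB(\bar k)$. By (C2), (C8) and $\|\varepsilon^3\|\le C$, its absolute value is at most $C\bar\nu/(N\mu d^4)$.

For the remainder, bound each supremum by the integral of $|V'''_{nn'}|+|V^{(4)}_{nn'}|$ over $[g-1,g+1]$. Since $\mathrm{tr}\,S_d\le Cd$, the remainder matrix has Frobenius norm at most $C(\log N/N)^{3/2}\sqrt d/(\mu d^4)$. Thus
$$m|EB(\bar k)|\le C\bar\nu\kappa/d+C(\log N)^{3/2}/\sqrt{Nd}\le C\sqrt\rho.$$
This completes Step 2. Together with (C6), it shows that $\|\zeta\|^2=O_p(\rho)$.

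**Step 3: the irrelevant curves.** For $i\in\mathcal E_0$, let $r^{(i)}$ be the residual when covariate $i$ is omitted. It is conditionally independent of $(X_i,g_i)$ and has norm at most $M$. The properties of $\nabla\Phi_U$ give
$$\langle r,D_if_i\rangle\le\langle r^{(i)},D_if_i\rangle,\qquad\|r-r^{(i)}\|\le\|f_i\|.$$

If $\theta_i>M$, then $f_i=f_i^\circ=0$, and we discard $i$. Otherwise let $k_i$ be the largest $k\in\{d,d/2,\dots\}\cap[k_0,\infty)$ for which
$$\max(\|D_ir^{(i)}\|_{-k},\|D_ir^\circ\|_{-k})\le\theta_i/4.$$
By (C1) and (C3), all these $k_i$ exist with probability tending to one. We work on this event. Also,
$$P(k_i=d2^{-l})\le Ce^{-16w}e^{-c2^{l/2}}. \tag{C9}$$
Equation (3) and Lemma A3(a) give
$$\|f_i\|\le\|D_ir^{(i)}\|_{-k_i}/(\mu k_i^4)\le\theta_i/4.$$
Using $k_i\le d$, (C9) and Cauchy–Schwarz,
$$\sum_{\mathcal E_0}\|f_i\|^2=O_p(\kappa/(\mu d^4))=O_p(\rho).$$

Furthermore, $\|D_ir\|_{-k_i}\le\theta_i/2$. Since $\hat k_i>1$, its definition gives $D_ir^\circ\in\partial P_{\theta_i}(f_i^\circ)$. Lemma A3(b) therefore applies. For $\delta=r-r^\circ$ and $h=\sum_{\mathcal E_0}D_i(f_i-f_i^\circ)$, it gives
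$$\langle\delta,h\rangle\ge0,\qquad\|h\|\le9\Gamma\|\delta\|,\qquad\Gamma=\sup_{\|x\|=1}\sum_i\frac{\|D_ix\|_{-k_i}^2}{\mu k_i^4}. \tag{C10}$$
Apply Lemma A2(a) to each set $\{i:k_i=d2^{-l}\}$ and use (C9). This yields
$$\Gamma=O_p(1+k_0\log N/N+\kappa)=O_p(1).$$

**Step 4: the relevant curves.** For $j\in\mathcal E_1$ put $\Delta_j=f_j-\beta_j^0$. Let $v=\sum_{\mathcal E_1} D_j\Delta_j$ and $Y^2=\sum_{\mathcal E_1}\|\Delta_j\|_{k_0}^2$. Since $v+\zeta=-\delta-h$, (C10) gives, on $\{\Gamma\le C\}$,
$$-\langle\delta,v\rangle\ge\|\delta\|^2-\|\delta\|\|\zeta\|\ge c\|v\|^2-C\|\zeta\|^2.$$
By (2),
$$\langle r,v\rangle\ge-\sum_{\mathcal E_1}\theta_j\|\Delta_j\|+\frac\mu2\sum_{\mathcal E_1}(\|\Delta_j''\|^2-1).$$

Given the pilot design, $g_j$ is Gaussian with variance one. It also differs from $\sqrt N$ times the average effect by $O_p(1)$. Hence $z/|g_j|=O_p(1)$ and $\theta_j=O_p(\sqrt\rho)$. Combining these bounds with (C5),
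$$c\|v\|^2+\frac\mu2\sum_{\mathcal E_1}\|\Delta_j''\|^2\le O_p(\sqrt\rho)Y+O_p(\rho).$$

For $j\ne j'$, Abel summation, the maximal inequality for random walks, and Lemma A1(a) give
$$|\langle X_jX_{j'},\Delta_j\Delta_{j'}\rangle|\le O_p(k_0/\sqrt N)Y^2=o_p(1)Y^2.$$
Thus $\|v\|^2\ge\sum_{\mathcal E_1}\|\Delta_j\|^2-o_p(1)Y^2$. Since $\mu=k_0^{-4}$, we conclude that $Y^2=O_p(\rho)$. □

## Appendix D. Selection and the Minimax Rate

**Proof of Theorem 3.** (i) Take the single curve $\beta_1^{0,n}=b+t_n-\frac12$. It satisfies $K\beta_1^0=0$ and $\|\beta_1^0\|\ge1/4$. Consider a fit without false positives, and put $\Delta=f_1-\beta_1^0$. We may assume that $\|\Delta\|$ is below a small constant, so $\sigma\ge1/2$.

By (4) and Lemma A2(d),
$$\vartheta\ge\sigma\max_{\mathcal E_0}|g_i|\ge c\sqrt{\log p}.$$
On $\{|g_1|\le Cz\}$, testing (2) against $\beta_1^0$ gives
$$c\sqrt{\log p}/z\le\theta_1\le C\big(\|\Delta\|+|\langle D_1\varepsilon,\beta_1^0\rangle|\big).$$
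The last inner product does not depend on the tuning. It is $O_p(N^{-1/2})=o_p(\sqrt{\log p}/z)$, which proves (i).

(ii) Put $\rho'=N^{-4/5}+z^{-2}\log p$, $\mu=\rho'$ and $\vartheta=Cz\sqrt{\rho'}$, with $C$ large. By Lemma A2(d) and (4), all irrelevant curves vanish with probability tending to one. Step 4 of Appendix C then applies with $r^\circ=\varepsilon$ and $\zeta=h=0$, giving error $O_p(\rho')$. Thus $\sigma\to1$ and $\theta_j\to0$ in probability for $j\in\mathcal E_1$. By (4), every relevant curve is selected. □

**The minimax rate.** The Fano argument in Appendix B gives the lower bound $N^{-4/5}$ for every estimator.

For the upper bound, take $k=N^{1/5}$. Each $D_jy-\beta_j^0$ has independent, centered, sub-Gaussian coordinates. The Hanson–Wright inequality and a union bound give
$$\max_j\|D_jy-\beta_j^0\|_{-k}\le t:=C\sqrt{k/N}$$
with probability tending to one. Define $\check\beta_j=S_kD_jy\,1\{\|D_jy\|_{-k}>t\}$. On this event, all irrelevant curves are zero. Since $\|S_kx\|\le\|x\|_{-k}$, each relevant curve has error at most
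$$2t+\|(I-S_k)\beta_j^0\|\le2t+k^{-2}=O(N^{-2/5}).\qquad\square$$
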